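# Counting and Sampling Bayesian Networks Beyond Small Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian learning of a network structure requires summing over, or sampling from, a class of weighted directed acyclic graphs (DAGs). Both tasks take polynomial time for trees and for DAGs whose moralized graph has a small vertex cover. Which other constraints have this property, and can sampling succeed where counting fails? We settle these questions for two infinite families of constraints. First, let the moralized graph be within a fixed positive number of vertex deletions of an arbitrary subgraph-closed class. Under standard assumptions, exact counting takes polynomial time if and only if the class has bounded vertex cover number. Maximization, approximate counting, and approximate sampling do so if and only if it has bounded dissociation number. Second, we classify all subgraph-closed constraints on which pairs of vertices may share a child. This reveals a new tractable class that contains both known ones: if at most $k$ of the $n$ vertices share a child with another vertex, a DAG can be sampled exactly in expected time $n^{2k+O(1)}$. Yet exact counting is #P-hard with a single v-structure.

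## 1 INTRODUCTION

A Bayesian network encodes the dependencies among a set of variables by a directed acyclic graph (DAG). When the DAG is learned from data, each candidate typically gets a weight that is a product of local terms. One may then look for a heaviest DAG or, in the Bayesian approach, treat the weights as a posterior to be summed or sampled. Maximization is NP-hard [Chickering, 1996], summation is #P-hard [Harviainen and Koivisto, 2023], and the known exact samplers take exponential time [Talvitie et al., 2019].

A common remedy is to constrain the DAG, preferably so that inference also becomes easy. Maximization takes polynomial time for branchings [Chow and Liu, 1968, Edmonds, 1967] and for polytrees within a few edges of a branching [Gaspers et al., 2015]. The same holds when the moralized graph has bounded *vertex cover number* [Korhonen and Parviainen, 2015] or bounded *dissociation number* [Grüttemeier and Komusiewicz, 2022]. It is NP-hard for paths [Meek, 2001], for treewidth two [Korhonen and Parviainen, 2013], and for components of size three [Grüttemeier and Komusiewicz, 2022]. These results were obtained one constraint at a time. For counting and sampling, the list of tractable constraints is shorter: trees [Meilă and Jaakkola, 2006] and bounded vertex cover number [Harviainen and Koivisto, 2023]. The latter work closes by asking whether counting can be much harder than maximization on a parameterized class of DAGs.

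We study two questions. First, is vertex cover one of many parameters that make Bayesian learning tractable, or is it special? We show that among all vertex deletion distances to subgraph-closed classes, only those that bound the vertex cover number allow efficient exact counting. For maximization and approximation, the boundary lies at the dissociation number. Second, can the two known tractable cases be combined? For sampling they can, by bounding the number of vertices that share a child with another vertex. For exact counting they cannot, since one v-structure makes it #P-hard. Both answers give classes where maximization takes polynomial time for every fixed parameter value while counting is #P-hard, which resolves the question of Harviainen and Koivisto.

Section 2 defines the problems and states the two classifications. Section 3 locates the boundary for maximization, using reductions that also exclude approximate counting and sampling. Section 4 treats exact counting. Section 5 gives the samplers, and Section 6 discusses what remains open.

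## 2 PROBLEM FORMULATIONS

Let $V$ be a set of $n$ vertices, and write $G_v$ for the parent set of $v$ in a DAG $G$ on $V$. The input lists the nonzero values of nonnegative rational local weights $f_v$, and

$$f(G)=\prod_{v\in V}f_v(G_v).$$

As in Harviainen and Koivisto [2023], we take the input size to be polynomial in $n$ and consider three problems for a class $\mathcal D$ of DAGs:

**BNSL.** *Objective:* Find the largest weight of a DAG in $\mathcal D$.

**BNSC.** *Objective:* Find $Z:=\sum_{G\in\mathcal D}f(G)$.

**BNSS.** *Objective:* Given that $Z>0$, output $G\in\mathcal D$ with probability $f(G)/Z$.

Running times of exact samplers are expected times. An *FPRAS* estimates $Z$ within relative error $\epsilon$, with probability at least $1-\delta$, in time polynomial in $n$, $1/\epsilon$, and $\log(1/\delta)$. An *approximate sampler* has total variation error at most $\epsilon$ and runs in time polynomial in $n$ and $1/\epsilon$. We call $\mathcal D$ *intractable* if both BNSL and BNSC are NP-hard to approximate within a factor $2^n$, and neither an FPRAS nor an approximate sampler exists unless NP = RP.

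### 2.1 STRUCTURAL CONSTRAINTS

Two vertices are *spouses* if they have a common child. The *spouse graph* of $G$ consists of the vertices that have a spouse, with an edge between each pair of spouses. Adding these edges to the skeleton of $G$ gives the *moralized graph* $G_{\mathrm M}$. A *branching* is a DAG without spouses. A *$k$-branching* is a polytree (a DAG whose skeleton is a forest) that becomes a branching after at most $k$ edge deletions.

A nonempty class $\Pi$ of graphs is *monotone* if it is closed under isomorphism and subgraphs. Let $\mathcal M(\Pi)$ be the DAGs whose moralized graph is in $\Pi$, and $\mathcal S(\Pi)$ those whose spouse graph is in $\Pi$. The class is fixed and need not be decidable.

We write $H+H'$ for a disjoint union, $tH$ for $t$ disjoint copies of $H$, and $P_3$ for the path on three vertices. The *dissociation number* is the least number of vertex deletions that leaves maximum degree at most one. Maximal packings show that a monotone class has bounded vertex cover number exactly when it omits some $tK_2$, and bounded dissociation number exactly when it omits some $tP_3$. An *apex forest* becomes a forest after at most one vertex deletion.

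**Theorem 1.** *Let $\Pi$ be a monotone class that omits some forest or contains all apex forests, and let $\mathcal D=\mathcal M(\Pi)$.*

1. *If $\Pi$ has bounded vertex cover number, then BNSL, BNSC, and BNSS take polynomial time.*
2. *If $\Pi$ has unbounded vertex cover number but bounded dissociation number, then BNSL takes polynomial time and BNSC is #P-hard. There are an FPRAS and an approximate sampler.*
3. *Otherwise, $\mathcal D$ is intractable.*

The hypothesis covers every vertex deletion constraint on the moralized graph in the framework of Grüttemeier and Komusiewicz [2022]. Indeed, let $\Pi$ be the graphs within $k\ge1$ vertex deletions of any monotone class $\Pi_0$. If $\Pi$ contains all forests, then it contains $(k+1)F$ for each forest $F$. One copy survives the deletions, so $F\in\Pi_0$, and thus $\Pi$ contains all apex forests. The hypothesis also holds for planarity, for treewidth at most $k$ with $k\ge2$, and for any bound on degree, pathwidth, or treedepth.

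**Theorem 2.** *Let $\Pi$ be any monotone class, and let $\mathcal D=\mathcal S(\Pi)$.*

1. *If no graph in $\Pi$ has an edge, then BNSC and BNSS take polynomial time.*
2. *If $K_2\in\Pi$ and the number of edges is bounded in $\Pi$, then BNSC is #P-hard but has an FPRAS, and BNSS is solved exactly in polynomial time.*
3. *Otherwise, $\mathcal D$ is intractable.*

Part 1 of Theorem 2 is the known case of branchings. The approximation algorithms in part 2 of Theorem 1 use a recent preprint on counting perfect matchings (Section 5.2). None of our other results depends on it.

### 2.2 POINTER FORESTS

Let $R$ be a set of *roots* disjoint from $V$. Give a weight $w(v,u)\ge0$ to each $v\in V$ and $u\in (V\cup R)\setminus\{v\}$. A *pointer forest* is a map $F\colon V\to V\cup R$ without cycles, so that every vertex *leads to* a root. Its weight is $w(F)=\prod_v w(v,F(v))$. Let $\Phi$ be the total weight of all pointer forests.

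When $\Phi>0$, consider the random walk that moves from $v$ to $u$ with probability proportional to $w(v,u)$ and stops at $R$. Let $q(v,u)$ be the probability that the walk from $v$ visits $u$. We use three classical facts.

**(F1)** The value $\Phi$ is a determinant, and the values $q(v,u)$ solve linear systems, so all are computable in polynomial time. The forests in which $v$ leads to the root $r$ have total weight $\Phi\,q(v,r)$ [Chaiken, 1982].

**(F2)** Fix distinct $u,u'\in V$. Let $W_{ij}$ be the total weight of the forests in which $u$ leads to $r_i$ and $u'$ to $r_j$. For distinct roots $r_1,r_2$,

$$W_{12}-W_{21}=\Phi\,\big(q(u,r_1)\,q(u',r_2)-q(u,r_2)\,q(u',r_1)\big)$$

[Chaiken, 1982, Fomin, 2001].

**(F3)** Start with $A=R$. Repeatedly pick any vertex, run the walk from it until it meets $A$, erase the loops in the order they appear, and add the resulting path to $A$. This generates $F$ with probability $w(F)/\Phi$ [Wilson, 1996].

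A pointer can be prescribed by setting the weights of its alternatives to zero. Hence (F1) also lets us sample one pointer at a time in polynomial time, even conditionally on one given vertex leading to a given root. Branchings are the pointer forests with a single root, which stands for the empty parent set. This gives part 1 of Theorem 2.

## 3 MAXIMIZATION

We first prove part 3 of both theorems and then give the algorithm for bounded dissociation number. In the reductions, "$v$ may take $P$" means that $f_v(P)=1$ unless another weight is stated, and all unlisted weights are zero. To *fix* a forest is to orient its trees away from roots and let each vertex take only the resulting parent set.

### 3.1 APEX FORESTS ARE HARD

Tree-augmented naive Bayes networks have apex forests as moralized graphs, and they are easy to learn [Friedman et al., 1997]. We show that letting the apex have a parent makes the problem hard. The construction charges for one distinguished path in a tree, as in hierarchical network design [Current et al., 1986].

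**Theorem 3.** *Let $\Pi$ be monotone. If it contains all apex forests, then $\mathcal M(\Pi)$ is intractable. If its graphs have unboundedly many edges, then $\mathcal S(\Pi)$ is intractable.*

*Proof.* Take a CNF formula with variables $x_1,\dots,x_a$ and nonempty clauses $C_1,\dots,C_m$. Create vertices $s,r_0,\dots,r_a$, and a vertex $v(\ell,j)$ for each literal $\ell$ and each $1\le j\le m$. The *route* of a literal $\ell$ of $x_i$ is

$$r_{i-1},\ v(\ell,1),\ \dots,\ v(\ell,m),\ r_i .$$

With $0<\eta<1$ chosen below, allow the following parent sets:

- $r_0$ may take $\emptyset$, and $s$ may take $\{r_a\}$;
- a vertex may take its predecessor on a route as its only parent, with weight $\eta$;
- if $\ell\notin C_j$, then $v(\ell,j)$ may take $\{s\}$;
- if $\ell\in C_j$, then $v(\ell,j)$ may take $\{s,v(\ell',j)\}$ for any other $\ell'\in C_j$.

Consider a DAG of positive weight. No ancestor of $s$ has $s$ as a parent. Tracing parents from $r_a$ therefore follows one route of each variable back to $r_0$. Declare the literals of these routes true. This path contributes the factor $\eta^L$, where $L=a(m+1)$, so the weight is at most $\eta^L$.

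If the weight equals $\eta^L$, every vertex off the path takes a parent set of weight one. Then each clause $C_j$ has a true literal. Otherwise each vertex $v(\ell,j)$ with $\ell\in C_j$ would have a parent among these same vertices, giving a cycle. Conversely, a satisfying assignment yields a DAG of weight $\eta^L$: use the routes of the true literals, and let each false occurrence take $s$ and a true occurrence in its clause.

Set $\eta=2^{-n^2-2n-2}$. There are at most $2^{n^2}$ DAGs, so those lighter than $\eta^L$ weigh at most $4^{-n-1}\eta^L$ in total. A $2^n$-approximation of either the maximum or $Z$ thus decides satisfiability. If the formula is satisfiable, a sample has weight $\eta^L$ with probability at least $3/4$. Hence an FPRAS or an approximate sampler gives NP ⊆ BPP, which implies NP = RP.

In a DAG of positive weight, every pair of spouses includes $s$, and each vertex has at most one parent other than $s$. The moralized graph is therefore an apex forest, and the spouse graph is a star or empty. This proves the first claim.

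A monotone class with unboundedly many edges contains all stars or all graphs $tK_2$. Stars are already covered. For the other case, replace each listed parent set $\{s,u\}$ by its own pair of new vertices $\{s',u'\}$, which may take only $\{s\}$ and $\{u\}$, respectively. This preserves acyclicity and weights, and every spouse graph becomes a matching. Choose $\eta$ for the new value of $n$. □

### 3.2 OMITTING A FOREST IS HARD

Throughout this subsection, $\Pi$ is monotone, contains every $tP_3$, and omits some forest. We extract a gadget from an extremal forbidden tree, in the spirit of Lewis and Yannakakis [1980]. The dissociation number plays a related role in the work of Papadimitriou and Yannakakis [1982] on spanning trees of a prescribed shape.

A tree may belong to $\Pi$ even though many copies of it do not, so we first need a suitable notion of a forbidden tree. List all trees, starting with $P_3$. Call a tree *good* if every disjoint union of copies of it and of earlier good trees is in $\Pi$, and *bad* otherwise. Then:

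- every forest with good components is in $\Pi$, so some tree is bad;
- every subtree of a good tree is good, by the previous item and monotonicity;
- for each bad tree $T$, there are a forest $B_T$ with good components and an integer $t$ such that $B_T+tT\notin\Pi$.

Let $\Delta\in\{2,3,\dots,\infty\}$ be the supremum of the degrees in good trees. Every star of maximum degree at most $\Delta$ is good.

Given a tree $C$, vertices $c,e_1,e_2$ of $C$ that need not be distinct, and an integer $d$, define three operations. Operation $X$ attaches to $c$ a new vertex carrying $d$ new leaves. Operation $Y_i$ attaches a new leaf to $e_i$. We write the applied operations as superscripts.

**Lemma 4.** *Suppose that some bad tree has maximum degree at most $\Delta$. Then $C,c,e_1,e_2,d$ can be chosen so that $C^{X}$ and $C^{Y_1Y_2}$ are good, while $C^{XY_1}$ and $C^{XY_2}$ are bad.*

*Proof.* Call a vertex *inner* if its degree is at least two. Among the bad trees of maximum degree at most $\Delta$, let $T$ have the fewest inner vertices and, subject to that, the fewest vertices. It is not a star, so its inner vertices form a tree with two distinct leaves $b$ and $e$. Let $c$ be the inner neighbor of $b$, possibly $c=e$. Let $d\ge1$ be the number of leaves of $T$ at $b$, and let $y$ be a leaf of $T$ at $e$. By minimality, $T-y$ is good.

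Suppose that $c=e$ or $\Delta=\infty$. Obtain $C$ from $T-y$ by deleting $b$ and its leaves, and put $e_1=e_2=e$. Then $C^X=T-y$ is good, and $C^{XY_i}=T$ is bad. The tree $C^{Y_1Y_2}$ has fewer inner vertices than $T$. Its degrees are at most $\Delta$, since if $c=e$ this vertex has lost two neighbors and gained two. So it is good.

Suppose instead that $c\ne e$ and $\Delta<\infty$. Attach to $c$ in $T-y$ as many new leaves as possible while keeping the tree good. Obtain $C$ by then deleting $b$ and its leaves, and put $e_1=e$ and $e_2=c$. Now $C^X$ is good, $C^{XY_1}$ contains $T$, and $C^{XY_2}$ is bad by maximality. The tree $C^{Y_1Y_2}$ again has fewer inner vertices than $T$. In it, $c$ has the same degree as in $C^X$, and every other inner vertex has the same degree as in $T$. So it is good. □

**Theorem 5.** *If a monotone class $\Pi$ contains every $tP_3$ and omits some forest, then $\mathcal M(\Pi)$ is intractable, even with weights in $\{0,1\}$ and at most one parent per vertex.*

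*Proof.* We first give a finite set $\mathcal B$ of bad trees and a reduction from an NP-complete problem with the following property. A yes-instance yields a DAG of weight one whose skeleton has only good components. For a no-instance, the skeleton of every DAG of weight one contains a member of $\mathcal B$. As each vertex has at most one parent, skeletons equal moralized graphs.

Suppose that all trees of maximum degree at most $\Delta$ are good. Then $\Delta$ is finite. We reduce from finding a Hamiltonian path that starts at a given vertex $r$. Let $r$ take $\emptyset$, and let each other vertex take any one neighbor as its parent. Give $r$ exactly $\Delta-1$ fixed leaf children, and give each other vertex $\Delta-2$. The DAGs of weight one correspond to spanning trees rooted at $r$. All degrees are at most $\Delta$ exactly when this tree is a path starting at $r$. So $\mathcal B=\{K_{1,\Delta+1}\}$ works.

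Otherwise, Lemma 4 applies, and we let $\mathcal B=\{C^{XY_1},C^{XY_2}\}$. Satisfiability is NP-complete with at most three occurrences per variable [Tovey, 1984]. After removing pure variables and flipping signs, each variable has one negative and at most two positive occurrences. Replace the occurrence of $\neg x$ by a new variable $x'$, and add the clause $\neg x\vee\neg x'$. Every clause is now entirely positive or entirely negative, and the occurrence bounds still hold.

Fix a copy $C_x$ of $C$ for each variable $x$. For each positive clause, add a vertex that may take $\{e_i\}$ in $C_x$ whenever the clause holds the $i$th positive occurrence of $x$. For each negative clause, add a vertex with $d$ fixed leaf children that may take $\{c\}$ in $C_x$ for any of its variables $x$.

Given a satisfying assignment, let each clause choose a true literal. Every component is then a subtree of $C^X$ or $C^{Y_1Y_2}$, and so is good. Conversely, if a DAG of weight one avoids $\mathcal B$, no copy $C_x$ receives both a positive and a negative clause. Making $x$ false exactly when $C_x$ receives a negative clause satisfies the formula.

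To finish both cases, choose $t$ such that $B_T+tT\notin\Pi$ for all $T\in\mathcal B$. Take $t|\mathcal B|$ disjoint copies of the constructed instance, and fix the disjoint union of the forests $B_T$ beside them. A yes-instance has a DAG of weight one in $\mathcal M(\Pi)$. For a no-instance, every DAG of weight one contains some $B_T+tT$, so $Z=0$. Thus no multiplicative approximation is possible without solving the NP-complete problem.

By the same pigeonhole argument, every DAG of weight one in $\mathcal M(\Pi)$ avoids $\mathcal B$ in at least one copy. Such a copy certifies a yes-instance and can be checked in polynomial time. An approximate sampler therefore gives NP = RP. □

Theorems 3 and 5 prove part 3 of Theorems 1 and 2.

### 3.3 BOUNDED DISSOCIATION NUMBER

Let all graphs in the monotone class $\Pi$ have dissociation number at most $k$. We separate a small core from the rest of the DAG, following Korhonen and Parviainen [2015], and handle the rest by matchings, following Grüttemeier and Komusiewicz [2022]. The additional task is to enforce membership in an arbitrary $\Pi$.

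**Definition 1.** *A set $N$ is a* core *of $G$ if it contains the parents of its members and $V\setminus N$ splits into* pieces *of two kinds:*

- *single vertices $v$ with $G_v\subseteq N$, whose* type *is $G_v$;*
- *pairs $(u,v)$ with $G_u\subseteq N$ and $u\in G_v\subseteq N\cup\{u\}$, whose* type *is $(G_u,G_v\setminus\{u\})$.*

**Lemma 6.** *Every $G\in\mathcal M(\Pi)$ has a core of size at most $3k$. Moreover, there is a constant $h\ge1$ with the following property. For any DAG with a core of size at most $3k$, membership in $\mathcal M(\Pi)$ depends only on the DAG on the core and on the numbers of pieces of each type, truncated at $h$. Decreasing these numbers preserves membership.*

*Proof.* Let $|K|\le k$ be such that $G_{\mathrm M}-K$ has maximum degree at most one. Let $N$ consist of $K$ and the components of $G_{\mathrm M}-K$ that contain a parent of a vertex of $K$. The parents of one vertex form a clique, so they meet at most one component, and $|N|\le3k$.

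The parents of a vertex outside $K$ lie in $K$ or in its own component. If the two vertices of a component are not joined in $G$, they have a common child. That child lies in $K$, so the component lies in $N$. Hence $N$ is a core.

The DAG on the core and the vector of piece counts determine $G_{\mathrm M}$ up to isomorphism. Removing a piece yields a subgraph of $G_{\mathrm M}$. The vectors giving graphs outside $\Pi$ therefore form an upward closed set. Such a set of nonnegative integer vectors has finitely many minimal elements [Dickson, 1913]. There are finitely many DAGs on at most $3k$ vertices, so we can let $h$ bound all entries of all these minimal elements. □

Membership can thus be read from a finite table. A *frame* specifies a set $N$ of at most $3k$ vertices, a DAG on $N$, and a set of *free* types. It also specifies disjoint pieces of the other types, fewer than $h$ of each. We require that the table accept these counts together with the count $h$ for every free type. A *completion* of the frame covers the remaining vertices by pieces of free types.

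There are polynomially many frames. By Lemma 6, every completion is in $\mathcal M(\Pi)$. Conversely, every DAG in $\mathcal M(\Pi)$ is a completion: declare a type free when it occurs at least $h$ times.

For a given frame, let $a_v$ be the total weight of the free types on a remaining vertex $v$. Let $b_{uv}$ be the total weight of the free types on $(u,v)$ and $(v,u)$. Apart from a factor for the specified vertices, the completions have total weight

$$\sum_{M}\ \prod_{uv\in M}b_{uv}\prod_{v\text{ not covered by }M}a_v, \tag{1}$$

where $M$ ranges over the matchings on the remaining vertices. To isolate the matchings that miss exactly $j$ vertices, add $j$ dummy vertices, each joined to every $v$ with weight $a_v$. Each such matching extends to $j!$ perfect matchings, all with the weight of its term in (1).

**Theorem 7.** *If a monotone class $\Pi$ has bounded dissociation number, BNSL for $\mathcal M(\Pi)$ takes polynomial time.*

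*Proof.* Define $a_v$ and $b_{uv}$ by maxima instead of sums. For every frame and every $j$, find a heaviest perfect matching among the edges of positive weight [Edmonds, 1965]. Logarithms with polynomially many bits suffice, because distinct products of these weights have ratio at least $1+2^{-n^{O(1)}}$. □

## 4 COUNTING

We show that exact counting stops at the vertex cover number. We then show that it does not survive the addition of one v-structure to branchings.

### 4.1 VERTEX COVER IS THE LIMIT

**Theorem 8.** *Let $\Pi$ be monotone with bounded dissociation number. If its vertex cover number is bounded, BNSC and BNSS for $\mathcal M(\Pi)$ take polynomial time. Otherwise, BNSC is #P-hard.*

*Proof.* Suppose that $G_{\mathrm M}$ has a vertex cover $K$ of size at most $k$. The children of a vertex outside $K$ lie in $K$, and each vertex of $K$ has at most one parent outside $K$. So the set $N$ of vertices with children has size at most $2k$. It is a core whose pieces are single vertices, and it is determined by $G$. This is the core used by Harviainen and Koivisto [2023].

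For each such $N$ and each DAG on it, expand

$$\prod_{v\in N}f_v(G_v)\prod_{v\notin N}\ \sum_{P\subseteq N}f_v(P)\,z_P .$$

There are at most $4^k$ indeterminates $z_P$, and hence polynomially many monomials. Add the coefficients of the monomials whose exponents the table accepts and under which every vertex of $N$ has a child. This counts each DAG once. To sample, choose one of these coefficients proportionally to its value and backtrack through the product.

Now suppose that $\Pi$ contains every $tK_2$. Let $j$ be the largest integer such that $jP_3+tK_2\in\Pi$ for all $t$. It exists because the dissociation number is bounded. Choose $t_0$ with $(j+1)P_3+t_0K_2\notin\Pi$.

Let $H$ be a graph with $2a$ numbered vertices and $m$ edges. Each vertex may take $\emptyset$, or it may take one lower-numbered neighbor with weight $x=2^{m+1}$. Fix the forest $jP_3+t_0K_2$ beside them. By the choice of $j$ and $t_0$, a DAG of positive weight is in $\mathcal M(\Pi)$ exactly when the chosen edges of $H$ form a matching. Thus $Z=\sum_M x^{|M|}$ over the matchings of $H$. The number of perfect matchings is $\lfloor Z/x^a\rfloor$, and computing it is #P-hard [Valiant, 1979a]. □

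### 4.2 ONE V-STRUCTURE IS #P-HARD

Fact (F2) gives the difference $W_{12}-W_{21}$, and we will see that a single v-structure gives the sum. We first show that the individual terms are hard. The edge gadget is a condensed form of the switch of Fortune et al. [1980].

**Lemma 9.** *Computing $W_{12}$ is #P-hard for pointer forests with three roots $r_0,r_1,r_2$.*

*Proof.* We reduce from counting independent sets, which is equivalent to the #P-complete counting version of Monotone 2-SAT [Valiant, 1979b]. Let $H$ have vertices $1,\dots,t$, edges $1,\dots,m$, and no isolated vertices. Write $d_p$ for the degree of vertex $p$.

We build a digraph $D$. It has vertices $a_0,\dots,a_m$, $b_0,\dots,b_m$, and $c_1,\dots,c_t$, and we put $c_0=b_m$. For each edge $j$ and each $i\in\{0,1\}$, add vertices $\alpha^j_i,\beta^j_i,\gamma^j_i$ and the arcs

$$a_j\to\beta^j_i\to\alpha^j_i\to a_{j-1},\qquad b_{j-1}\to\alpha^j_{1-i}\to\gamma^j_i\to b_j,\qquad \gamma^j_i\to\beta^j_i .$$

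Call the last arc a *lane*, and assign the two lanes of edge $j$ to its two endpoints. For each vertex $p$ of $H$, add $d_p+1$ arcs that link its lanes into a *route* from $c_{p-1}$ to $c_p$. All arcs so far have weight $x$. Also add a *bypass* $c_{p-1}\to c_p$ of weight $2^{-d_p}x^{2d_p+1}$.

Let $P$ be a path from $b_0$ to $c_t$, and let $Q$ be a path from $a_m$ to $a_0$ that shares no vertex with $P$. Suppose that $1\le j\le m$, $b_{j-1}\in P$, and $a_{j-1}\in Q$, as holds for $j=1$. Dropping the superscript $j$, we deduce the following in turn.

1. The path $Q$ enters $a_{j-1}$ from some $\alpha_i$.
2. The path $P$ must go from $b_{j-1}$ to $\alpha_{1-i}$. It then goes to $\gamma_i$, since $a_{j-1}\in Q$.
3. The path $Q$ enters $\alpha_i$ from $\beta_i$, since $b_{j-1}\in P$.
4. The path $P$ goes from $\gamma_i$ to $b_j$, since $\beta_i\in Q$.
5. The path $Q$ enters $\beta_i$ from $a_j$, since $\gamma_i\in P$.

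By induction, $Q$ and the part of $P$ up to $c_0$ are determined by one bit $i$ per edge. Together they use all the $a$-, $b$-, and $\alpha$-vertices, and both ends of exactly one lane per edge. From $c_0$ onward, $P$ can therefore only follow whole routes and bypasses. The vertices whose routes it follows form an independent set $I$.

Conversely, fix an independent set $I$ and put $d(I)=\sum_{p\in I}d_p$. The bits of the $d(I)$ edges that meet $I$ are forced, and the others are arbitrary. So $I$ arises from $2^{m-d(I)}$ pairs $(P,Q)$. Each pair has weight $2^{-(2m-d(I))}x^L$, where $L=10m+t$. Every independent set thus contributes $2^{-m}x^L$.

Take the arcs of $D$ as the possible pointers, with $u=b_0$, $u'=a_m$, $r_1=c_t$, and $r_2=a_0$. Let every nonroot vertex also point to a new root $r_0$ with weight one. A forest counted by $W_{12}$ contains a unique pair $(P,Q)$ as above. Its weight has degree $L$ in $x$ exactly when all other vertices point to $r_0$. Hence the coefficient of $x^L$ in $W_{12}$ is $2^{-m}$ times the number of independent sets. The degree of $W_{12}$ is polynomially bounded, so we recover this coefficient by interpolation at positive integers. □

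**Theorem 10.** *BNSC is #P-hard for each of the following classes, even if just one vertex can have two parents and none can have more:*

- *$\mathcal S(\Pi)$, for any monotone $\Pi$ containing $K_2$;*
- *the $k$-branchings, for any $k\ge1$;*
- *the DAGs whose moralized graph has feedback edge number at most $k$, for any $k\ge1$.*

*Proof.* Take the instance of Lemma 9. Each nonroot vertex $v$ may take $\{y\}$ with weight $w(v,y)$. Add a vertex $z$ that may take only $\{u,u'\}$. For a set $J\subseteq\{1,2\}$, let each $r_i$ with $i\in J$ take $\emptyset$, and let the other roots take $\{z\}$. Write $Z(J)$ for the answer to BNSC on this instance.

A choice of parent sets is acyclic exactly when the pointers form a forest in which $u$ and $u'$ lead to roots indexed by $J$. Its spouse graph is $K_2$. If the two roots differ, the DAG is a $1$-branching, and its moralized graph has feedback edge number one. If they coincide, the DAG is not a polytree, and the feedback edge number is two. Here we use that no pointer enters $u$ or $u'$.

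For each listed class, $Z(J)$ is therefore the sum of $W_{ij}$ either over all $i,j\in J$ or over all distinct $i,j\in J$. In both cases,

$$Z(\{1,2\})-Z(\{1\})-Z(\{2\})=W_{12}+W_{21}.$$

Together with (F2), this gives $W_{12}$. □

In contrast, a heaviest $k$-branching can be found in time $O(n^{3k+4})$ [Gaspers et al., 2015].

## 5 SAMPLING

It remains to give the samplers and approximation schemes in part 2 of both theorems. Since exact counting is hard in these cases, we cannot sample by backtracking through a counting algorithm.

### 5.1 EXACT SAMPLING WITH FEW SPOUSES

Let $\Pi$ be monotone, with at most $k$ nonisolated vertices in each graph. The main example of $\mathcal S(\Pi)$ is the class of all DAGs in which at most $k$ vertices have a spouse. It contains all branchings. By the proof of Theorem 8, it also contains all DAGs whose moralized graph has vertex cover number at most $k/2$. Its members may have long paths and arbitrarily many v-structures. Inference remains easy, since deleting the vertices that have a spouse turns the moralized graph into a forest.

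Harviainen and Koivisto [2023] use rejection sampling to remove duplicates from an exactly computable sum. Here the natural summands are themselves #P-hard. We will instead split the DAGs into polynomially many groups and find for each a computable value that is at least the weight of the group and at most $Z$.

A *plan* is a sequence $s_1,\dots,s_\ell$ of $\ell\le k$ distinct vertices, together with a graph $H\in\Pi$ on them. The *canonical plan* of $G\in\mathcal S(\Pi)$ is its spouse graph, with the vertices ordered as in the lexicographically first topological ordering of $G$.

A plan defines roots $R=\{r_0,\dots,r_\ell\}$ and pointer weights

$$w(v,u)=f_v(\{u\}),\qquad w(v,r_0)=f_v(\emptyset),\qquad w(v,r_j)=\sum_{P\in\mathcal C_j}f_v(P).$$

Here $u\in V$, $j\ge1$, and $\mathcal C_j$ is the set of cliques of $H$ that have size at least two and last vertex $s_j$. An *expansion* of a pointer forest $F$ replaces each pointer by one of the parent sets in the definition of its weight. The weights of the expansions sum to $w(F)$, and distinct forests have no common expansion. Call $F$ *safe* if each $s_j$ leads to a root $r_i$ with $i<j$.

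**Lemma 11.** *Every expansion of a safe forest is a DAG in $\mathcal S(\Pi)$. Every $G\in\mathcal S(\Pi)$ is, under its canonical plan, an expansion of a unique safe forest.*

*Proof.* Let the *level* of a vertex be the index of its root. In an expansion, a vertex with one parent has the level of that parent. A vertex with several parents has some level $j\ge1$, and its parents are vertices $s_i$ with $i\le j$. By safety, their levels are below $j$. A directed cycle would thus consist of vertices with one parent and would be a cycle of $F$. So the expansion is acyclic. Its spouse graph is a subgraph of $H$.

Conversely, the parent sets of $G$ determine its pointers, and these have no cycle. If $s_j$ leads to $r_i$ with $i\ge1$, then $s_i$ is a proper ancestor of $s_j$ in $G$. Hence $i<j$. □

We group the safe forests by how the paths from $s_1,\dots,s_\ell$ merge.

**Definition 2.** *A* sketch *for a plan is a set $U$ with $\{s_1,\dots,s_\ell\}\subseteq U\subseteq V$ and $|U|\le2k$, together with a map $\sigma\colon U\to U\cup R$ without cycles. Every vertex of $U$ must lie on the $\sigma$-path from some $s_j$, and the $\sigma$-path from $s_j$ must end at a root $r_i$ with $i<j$. The* value *of the sketch is*

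$$\operatorname{val}(\sigma)=\Phi\prod_{x\in U}q(x,\sigma(x)),$$

*where $\Phi$ and $q$ refer to the pointer weights of the plan. The value is zero if $\Phi=0$.*

Each safe forest $F$ determines a sketch. Take the union of the pointer paths from $s_1,\dots,s_\ell$. Let $U$ consist of these starting vertices and of the vertices of $V$ entered by at least two pointers of the union. There are at most $\ell$ of the latter. Let $\sigma(x)$ be the next element of $U\cup R$ on the path from $x$. The union splits into *segments* from $x$ to $\sigma(x)$, whose interior vertices lie on no other segment. If $w(F)>0$, this sketch has positive value.

Products of this form are familiar as upper bounds, from tree-graph inequalities in percolation [Aizenman and Newman, 1984] and from the study of uniform spanning forests [Benjamini et al., 2004]. The key point here is that they also give lower bounds on $Z$, because the sets of roots permitted to $s_1,s_2,\dots$ are nested.

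Both lemmas below process $U$ in the same order. In round $j=1,\dots,\ell$, we take the unprocessed vertices on the $\sigma$-path from $s_j$, starting at its root end. When $x$ is processed, $\sigma(x)$ is therefore a root or has been processed already.

**Lemma 12.** *Every sketch of every plan has $\operatorname{val}(\sigma)\le Z$.*

*Proof.* Assume $\Phi>0$. For each $x\in U$, draw an independent walk from $x$ all the way to $R$. Let $E$ be the event that, for every $x$, the walk from $x$ visits $\sigma(x)$. Then $\Pr(E)=\prod_x q(x,\sigma(x))$.

Run the algorithm of (F3), beginning with the vertices of $U$ in the stated order. For $x$, use its walk up to the first visit to the current set $A$. Nothing is added if $x\in A$ already. Complete the forest with fresh walks.

We claim that on $E$, throughout round $j$, every vertex of $A\cap V$ leads to a root of index below $j$. This holds when the round begins, by induction. When $x$ is processed, $\sigma(x)$ is either in $A\cap V$ or a root of index below $j$. The walk from $x$ visits $\sigma(x)$, and it stops at the first root it reaches. Its first visit to $A$ is thus in $A\cap V$ or at $\sigma(x)$. The new vertices inherit a permitted root, which proves the claim.

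After round $j$ we have $s_j\in A$, so $E$ implies that the forest is safe. By (F3), the safe forests weigh at least $\Phi\Pr(E)=\operatorname{val}(\sigma)$ in total. By Lemma 11, they weigh at most $Z$. □

The walks may be exponentially long, but they are used only in the analysis.

**Lemma 13.** *Given a plan and a sketch $\sigma$ of positive value, a polynomial-time procedure returns each safe forest $F$ with sketch $\sigma$ with probability $w(F)/\operatorname{val}(\sigma)$, and otherwise fails.*

*Proof.* Let $\mu(F)=w(F)/\Phi$. We maintain a set $A$, initially $R$, whose nonroot vertices have fixed pointers that lead to $R$ within $A$. Conditionally on these pointers, $\mu$ is the distribution of pointer forests with root set $A$.

Process each $x\in U$ as follows. Fail if $x\in A$. Otherwise, let $p$ be the conditional probability that the pointer path from $x$ first meets $A$ at $\sigma(x)$. By (F1), $p$ is also the probability that the walk from $x$ first meets $A$ at $\sigma(x)$. Hence $p\le q(x,\sigma(x))$. Continue with probability $p/q(x,\sigma(x))$, and fail otherwise. On continuing, draw the path from $x$ to $A$ conditionally on its ending at $\sigma(x)$, and add it to $A$.

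Finally, draw the remaining pointers from their conditional distribution. Fail unless the result is safe and has sketch $\sigma$. All draws take polynomial time, as noted in Section 2.2.

Let $F$ be a safe forest of positive weight with sketch $\sigma$, and suppose that the steps before $x$ have drawn the segments of $F$. Then $x\notin A$, and the segment from $x$ first meets $A$ at $\sigma(x)$. The step for $x$ draws this segment with probability

$$\frac{p}{q(x,\sigma(x))}\cdot\frac{\mu(\text{segment}\mid\text{earlier segments})}{p}.$$

By the chain rule, $F$ is returned with probability $\mu(F)/\prod_xq(x,\sigma(x))=w(F)/\operatorname{val}(\sigma)$. □

**Theorem 14.** *Let $\Pi$ be monotone, with at most $k$ nonisolated vertices in each graph. Then BNSS for $\mathcal S(\Pi)$ is solved exactly in expected time $2^{O(k^2)}n^{2k+O(1)}$. BNSC has an FPRAS whose running time is this bound times $\epsilon^{-2}\log(2/\delta)$.*

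*Proof.* A plan and a sketch are specified by a set $U$ of at most $2k$ vertices and one of $2^{O(k^2)}$ structures on it. The number of such pairs is therefore $\Gamma\le2^{O(k^2)}n^{2k}$. Compute all their values. If all vanish, then $Z=0$.

Otherwise, round each positive value up to a power of two, $\operatorname{val}^+(\sigma)$, which keeps sums of values short. Let $\mathrm{UB}$ be the sum of the rounded values. Lemma 12 gives $\mathrm{UB}\le2\Gamma Z$. One trial has four steps:

1. Choose a plan and a sketch with probability $\operatorname{val}^+(\sigma)/\mathrm{UB}$.
2. Continue with probability $\operatorname{val}(\sigma)/\operatorname{val}^+(\sigma)$.
3. Run the procedure of Lemma 13. If it returns $F$, draw an expansion $G$ with probability $f(G)/w(F)$, treating the vertices independently.
4. Accept $G$ if the chosen plan is its canonical plan.

By Lemma 11, only DAGs in $\mathcal S(\Pi)$ are accepted. Each one of positive weight is accepted through exactly one plan, forest, and sketch. Its probability in one trial is

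$$\frac{\operatorname{val}(\sigma)}{\mathrm{UB}}\cdot\frac{w(F)}{\operatorname{val}(\sigma)}\cdot\frac{f(G)}{w(F)}=\frac{f(G)}{\mathrm{UB}}.$$

The first accepted DAG thus has exactly the required distribution. A trial succeeds with probability $Z/\mathrm{UB}\ge1/(2\Gamma)$. With binary search in step 1, it takes time $n^{O(1)}$, where the exponent is independent of $k$.

To estimate $Z$, run $O(\Gamma\epsilon^{-2}\log(2/\delta))$ trials and multiply the acceptance rate by $\mathrm{UB}$. The Chernoff bound gives the required accuracy. □

Together with Theorem 10, this completes the proof of Theorem 2.

### 5.2 APPROXIMATION FOR BOUNDED DISSOCIATION NUMBER

We use the following recent result: *the number of perfect matchings of an arbitrary simple graph has an FPRAS* [OpenAI, 2026]; see also Liu and Meng [2026].

It extends to rational edge weights by a standard gadget. Scale the weights to integers. Replace an edge $uv$ of weight $b\ge1$ by a DAG of size $O(1+\log b)$ with exactly $b$ paths from $u$ to $v$. Split each interior vertex into adjacent entry and exit copies, and drop the directions. Among the matchings of the gadget that cover all its interior vertices, $b$ cover both $u$ and $v$, one covers neither, and none covers just one. By self-reducibility, weighted perfect matchings can also be sampled approximately [Jerrum et al., 1986].

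**Theorem 15.** *If a monotone class $\Pi$ has bounded dissociation number, then $\mathcal M(\Pi)$ has an FPRAS and an approximate sampler.*

*Proof.* The dummy vertices of Section 3.3 express (1) as a positive combination of at most $n+1$ weighted counts of perfect matchings. For each frame, we can thus approximate the total weight of its completions. We can also sample a completion approximately, by drawing a matching and then the types of its pieces.

The frames overlap, so we combine them by the method of Karp et al. [1989]. Order the $\Gamma=n^{O(1)}$ frames. Choose a frame proportionally to its weight, and draw a completion $G$. Accept $G$ if it is not a completion of an earlier frame, which can be checked in polynomial time.

With exact subroutines, $G$ would be accepted with probability $f(G)/\mathrm{UB}$, where $\mathrm{UB}\le\Gamma Z$ is the sum of the frame weights. Running the subroutines with error a small constant times $\epsilon/\Gamma$ changes the law of a trial by $O(\epsilon/\Gamma)$ in total variation. The law of an accepted DAG then changes by $O(\epsilon)$, and the acceptance probability by a factor $1\pm O(\epsilon)$. We sample and estimate as in Theorem 14. □

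This completes the proof of Theorem 1. The appeal to perfect matchings cannot be avoided. With a larger $x$, the reduction in Theorem 8 turns an FPRAS for any class in part 2 of Theorem 1 into one for perfect matchings.

## 6 CONCLUDING REMARKS

We classified Bayesian structure learning under two families of constraints. For vertex deletion constraints on the moralized graph, efficient exact counting ends at the vertex cover number, while maximization and approximation end together at the dissociation number. For constraints on the spouse graph, efficient exact counting ends at branchings, while exact sampling extends to any bounded number of spouses. Hardness of the normalizing constant is therefore a poor guide to whether a posterior over structures can be sampled.

Several questions remain. Theorem 1 does not cover monotone classes that contain all forests but not all apex forests. Theorem 10 settles exact counting for the most studied of these, bounded feedback edge number, but we have no general classification there. Our reductions use arbitrary local weights, and we have not shown that those weights arise from a particular statistical score. Finally, the exponent $2k$ in Theorem 14 comes from listing all sketches. Sampling a sketch by dynamic programming might reduce it.
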